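# A Short Proof of the Marginal Likelihood Formula for the Proportional Hazards Model with a Polya Tree Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ghosh (2018) found the exact marginal likelihood of the regression coefficients in the Cox model, for untied right censored data and a Polya tree prior whose partition is cut at the observed times. We give a short, self-contained proof of their theorem. Written through the hazard, the likelihood is a product of independent factors, and one beta integral and one second moment complete the argument. We assume a finite predictive density at the event times and a summability condition on the parameters, which their choice $cm^2$ satisfies. The proof also evaluates the limit that their formula leaves open.

*Key words*: Cox model; Polya tree; Marginal likelihood; Martingale

## 1 Introduction

In the proportional hazards model of Cox (1972), a subject with covariate vector $\boldsymbol x$ has hazard rate

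$$h(t\mid \boldsymbol x)=h_0(t)\exp(\boldsymbol x^T\boldsymbol\beta), \tag{1.1}$$

with an unknown baseline hazard $h_0$. Let the data be $(t_k,\delta_k,\boldsymbol x_k)$, $k=1,\dots,n$, with $0<t_1<\dots<t_n$, where $\delta_k=1$ marks an event and $\delta_k=0$ a right censored time. Write $\alpha_k=\exp(\boldsymbol x_k^T\boldsymbol\beta)$, and let $S_0$ be the baseline survival function. Given the baseline, the likelihood has the familiar form

$$\prod_{k=1}^n S_0(t_k)^{\alpha_k}\{\alpha_k h_0(t_k)\}^{\delta_k}. \tag{1.2}$$

A marginal likelihood for $\boldsymbol\beta$ results when the baseline is integrated out against a prior.

Such integrations have a long history. Kalbfleisch (1978) worked with the Gamma process and Hjort (1990) with the Beta process. Kim and Lee (2003) treated the neutral to the right priors of Doksum (1974); see also Kim (2006, Theorem 2.1). Polya trees, developed by Ferguson (1974), Lavine (1992) and Mauldin, Sudderth and Williams (1992), have the advantage that they can select distributions with densities. Muliere and Walker (1997) made them tractable under censoring by letting the data determine the partition. Huang and Ghosh (2014) applied this device to Lehmann alternatives, and Huang and Ghosh (2018, Theorem 1) used it to obtain the exact marginal likelihood under (1.1).

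Their proof, the only one we know of, takes several pages. It expands the probability of each small cell to second order, multiplies the expansions into a sum over subsets of the sample, and estimates the remainder terms against the joint density without covariates. A theorem of Lavine (1992) and dominated convergence are invoked for the passage to the infinite tree.

We start from (1.2) instead. The values $S_0(t_k)$ involve only the splits at the observed times. The hazard $h_0(t_k)$ is one splitting variable times a factor that is free of $\boldsymbol\beta$ and independent of all the other factors. Hence the limit can be taken one observation at a time, and no remainder has to be estimated. Nothing about Polya trees is used beyond their definition.

The ingredients have precedents. Collecting powers of independent conditional survival probabilities by risk set is the usual step for neutral to the right priors, and it is also the last step of Huang and Ghosh (2018). The martingale treatment of tree densities goes back to Kraft (1964). For density estimation without covariates, Ma and Bruni (2024) factor the likelihood on a tree cut at data points into splitting probabilities and conditional densities at the cuts, and discard the latter to form a partial likelihood. What is new here is the use of these ideas to remove the approximation argument from the proof.

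Section 2 fixes the notation and the assumptions. Section 3 states the theorem and examines how fast the parameters need to grow. Section 4 comments on ties. The proofs are in the Appendix.

## 2 Polya Trees

Let $\Pi=\{B_\epsilon\}$ be a family of nonempty intervals of the form $[l,r)$, indexed by finite binary strings, with $B_\emptyset=[0,\infty)$. Each $B_\epsilon$ is divided into a left part $B_{\epsilon0}$ and a right part $B_{\epsilon1}$, and the family separates points. Let $A=\{a_\epsilon\}$ be positive numbers. A random probability measure $P$ has the distribution $PT(\Pi,A)$ if

$$P(B_{\epsilon_1\cdots\epsilon_m})=\prod_{j=1}^m Y_{\epsilon_1\cdots\epsilon_j}, \tag{2.1}$$

where the variables $Y_{\epsilon0}\sim \mathrm{Beta}(a_{\epsilon0},a_{\epsilon1})$ are independent and $Y_{\epsilon1}=1-Y_{\epsilon0}$. Its centering measure is $G(\cdot)=E[P(\cdot)]$.

Write $1^k0^j$ for the string of $k$ ones followed by $j$ zeros. As in Method 2 of Huang and Ghosh (2018), we take

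$$B_{1^k}=[t_k,\infty),\qquad k=1,\dots,n,$$

and hold the partition fixed in all expectations. For $1\le k\le n$ and $m>k$, the cell of level $m$ containing $t_k$ is $C_{k,m}=B_{1^k0^{m-k}}$. These cells are bounded, have left end point $t_k$ and decrease to $\{t_k\}$, so their lengths $\lambda_{k,m}$ tend to $0$.

For $0\le k\le n$ and $m>k$, put

$$Z_{k,m}=Y_{1^k0^{m-k}},\qquad p_{k,m}=a_{1^k0^{m-k}},\qquad q_{k,m}=a_{1^k0^{m-k-1}1}.$$

The strings $1^k0^{m-k}$ are distinct and end in $0$. Thus the variables $Z_{k,m}\sim\mathrm{Beta}(p_{k,m},q_{k,m})$ are all independent. Taking expectations in (2.1) gives

$$\frac{G(C_{k,m})}{G(B_{1^k0})}=\prod_{j=k+2}^m E[Z_{k,j}]=\prod_{j=k+2}^m\frac{p_{k,j}}{p_{k,j}+q_{k,j}}. \tag{2.2}$$

We use two conditions, each imposed only for those $k$ with $\delta_k=1$.

**(C1)** The predictive density $g(t_k)=\lim_{m\to\infty}G(C_{k,m})/\lambda_{k,m}$ exists and is finite.

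**(C2)** $\displaystyle\sum_{m>k}\frac{q_{k,m}}{p_{k,m}(p_{k,m}+q_{k,m}+1)}<\infty$.

**Remark:** Both conditions belong to the setting of Huang and Ghosh (2018).

1. The limit in (C1) is their (2.2), which they take to exist and be finite at every point. It is enough that the distribution function of $G$ have a finite right derivative at $t_k$.

2. They choose $p_{k,m}=q_{k,m}=cm^2$ for large $m$, with $c=1$ in their proof. The terms of the series in (C2) are then $1/(2cm^2+1)$.

## 3 The Cox Model Under a Polya Tree Prior

### 3.1 Marginal Likelihood Function for $\boldsymbol\beta$

Let $S_0(t)=P([t,\infty))$. Under (1.1), the lifetime of subject $k$ has the law $P_k$ given by $P_k([t,\infty))=S_0(t)^{\alpha_k}$. For $m>n$, the likelihood at level $m$, given $P$, is

$$F_m=\prod_{k=1}^n\Big\{\frac{P_k(C_{k,m})}{\lambda_{k,m}}\Big\}^{\delta_k}\big\{S_0(t_k)^{\alpha_k}\big\}^{1-\delta_k}. \tag{3.1}$$

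Following Huang and Ghosh (2018), the exact marginal likelihood is $Lik(\boldsymbol\beta)=E[\lim_m F_m]$. Their variable $L_m$ is (1.2) with the hazard replaced by its version at level $m$:

$$L_m=\prod_{k=1}^n S_0(t_k)^{\alpha_k}\Big\{\frac{\alpha_kQ_{k,m}}{\lambda_{k,m}}\Big\}^{\delta_k},\qquad Q_{k,m}=\frac{P(C_{k,m})}{S_0(t_k)}. \tag{3.2}$$

Set $\delta_0=0$. For $0\le k\le n$, let $u_k=a_{1^k0}$, $v_k=a_{1^{k+1}}$, $w_k=\sum_{j=k+1}^n\alpha_j$, and

$$M_k=u_k^{\delta_k}\,\frac{\Gamma(u_k+v_k)\,\Gamma(v_k+w_k)}{\Gamma(v_k)\,\Gamma(u_k+v_k+w_k+\delta_k)}.$$

**Theorem 1:** Consider model (1.1) with untied data and baseline $P\sim PT(\Pi,A)$ as in Section 2. For every $\boldsymbol\beta$ and every $m>n$,

$$E[L_m]=\prod_{k=0}^nM_k\ \prod_{k=1}^n\Big\{\frac{\alpha_k}{\lambda_{k,m}}\prod_{j=k+2}^m\frac{p_{k,j}}{p_{k,j}+q_{k,j}}\Big\}^{\delta_k}. \tag{3.3}$$

If (C1) and (C2) hold, then $F_m$ converges almost surely, and

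$$Lik(\boldsymbol\beta)=\lim_{m\to\infty}E[L_m]=\prod_{k=0}^nM_k\ \prod_{k=1}^n\Big\{\frac{\alpha_k\,g(t_k)}{G(B_{1^k0})}\Big\}^{\delta_k}. \tag{3.4}$$

Formula (3.3) is formula (3.1) of Huang and Ghosh (2018) with its factors regrouped. They display $M_0$ and $M_n=\{u_n/(u_n+v_n)\}^{\delta_n}$ separately from $M_1,\dots,M_{n-1}$. Thus (3.3) and the first equality in (3.4) are their Theorem 1. The second equality in (3.4) supplies the value of the limit.

When $g$ is positive at the event times, (3.4) is a positive constant multiple of

$$L(\boldsymbol\beta)=\prod_{k=1}^n\alpha_k^{\delta_k}\ \prod_{k=0}^{n-1}\frac{\Gamma(v_k+w_k)}{\Gamma(u_k+v_k+w_k+\delta_k)}. \tag{3.5}$$

This is their (3.2), on which their inference for $\boldsymbol\beta$ rests.

### 3.2 Effect of the Growth of the Parameters

At the end of their Section 2, Huang and Ghosh (2018) remark that their calculations need only that $P$ be continuous and that the parameters tend to infinity. If the limit is taken before the expectation, as in the definition of $Lik$, this is not enough.

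**Example:** Let $a_\epsilon=m$ for all strings of length $m$, for all large $m$. Suppose that there is at least one event, and that (C1) holds with $g$ positive at the event times. Then $P$ has no atoms almost surely and $\lim_mE[L_m]>0$, but $E[\lim_mF_m]=0$.

The remark is correct if the marginal likelihood is understood as $\lim_mE[F_m]$. The next result covers that reading. It is not needed for Theorem 1.

**Proposition 1:** In the setting of Theorem 1, replace (C1) and (C2) by the assumption that, at each event time, $G(\{t_k\})=0$ and $p_{k,m}\ge1$ for all large $m$. Then $E[F_m]/E[L_m]\to1$. If (C1) also holds, $E[F_m]$ converges to the right side of (3.4).

## 4 Discussion

The proof shows why the infinite tree leaves no trace in (3.5). The splits that lie strictly inside the intervals $B_{1^k0}$ enter (1.2) only through independent factors that do not contain $\boldsymbol\beta$.

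The same factorization applies to tied data, provided one keeps (1.2) as the likelihood. Cut the tree at the distinct times $t_k$, let $d_k$ be the number of events at $t_k$, and let $w_k$ be the sum of the $\alpha_i$ over subjects with times beyond $t_k$. In (A.2) below, $V_k$ and $D_{k,m}$ then appear to the power $d_k$, and the factors remain independent. Whether a continuous baseline is a sensible model for tied events is a separate question, which Huang and Ghosh (2018) discuss.

We have also not addressed the objection that the prior depends on the data. Neath (2003) and Ma and Bruni (2024) offer two responses to it in models without covariates.

## Appendix

The proof of Theorem 1 uses one textbook result: a martingale with bounded second moments converges almost surely and in $L^2$ (Williams, 1991, Chapter 12).

**Proof of Theorem 1.** *Step 1: Factorization.* Put

$$V_k=Z_{k,k+1}\sim\mathrm{Beta}(u_k,v_k),\qquad D_{k,m}=\frac1{\lambda_{k,m}}\prod_{j=k+2}^mZ_{k,j}.$$

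By (2.1),

$$S_0(t_k)=\prod_{j=0}^{k-1}(1-V_j),\qquad \frac{Q_{k,m}}{\lambda_{k,m}}=V_kD_{k,m}. \tag{A.1}$$

The factor $1-V_j$ occurs in $S_0(t_k)$ exactly when $k>j$, so (3.2) becomes

$$L_m=\prod_{k=0}^nV_k^{\delta_k}(1-V_k)^{w_k}\ \prod_{k:\,\delta_k=1}\alpha_kD_{k,m}. \tag{A.2}$$

The variables $V_k$ and the sequences $(D_{k,m})_m$ are built from disjoint sets of the $Z$'s, so they are mutually independent. The beta integral gives $E[V_k^{\delta_k}(1-V_k)^{w_k}]=M_k$, and (3.3) follows.

*Step 2: The limit of $L_m$.* Let $\delta_k=1$. By (2.2) and (C1), $E[D_{k,m}]\to g(t_k)/G(B_{1^k0})$. The ratio $D_{k,m}/E[D_{k,m}]$ is a product of independent variables with mean $1$, and hence a martingale in $m$. Its second moment is

$$\prod_{j=k+2}^m\frac{E[Z_{k,j}^2]}{(E[Z_{k,j}])^2}=\prod_{j=k+2}^m\Big\{1+\frac{q_{k,j}}{p_{k,j}(p_{k,j}+q_{k,j}+1)}\Big\},$$

which is bounded by (C2). Therefore $D_{k,m}$ converges almost surely and in $L^2$ to a variable $D_k$ with mean $g(t_k)/G(B_{1^k0})$. The factors of (A.2) remain independent in the limit, so

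$$E[\lim_mL_m]=\prod_{k=0}^nM_k\prod_{k:\,\delta_k=1}\alpha_kE[D_k]=\lim_mE[L_m].$$

*Step 3: $F_m$ has the same limit.* Since $t_k$ is the left end point of $C_{k,m}$,

$$P_k(C_{k,m})=S_0(t_k)^{\alpha_k}\{1-(1-Q_{k,m})^{\alpha_k}\}. \tag{A.3}$$

At an event time, $Q_{k,m}=\lambda_{k,m}V_kD_{k,m}$ is positive and tends to $0$ almost surely. As $\{1-(1-z)^\alpha\}/(\alpha z)\to1$ when $z\to0$, we get $F_m/L_m\to1$ almost surely. Hence $\lim_mF_m=\lim_mL_m$, which proves (3.4). $\square$

**Proof of Proposition 1.** We apply the second order bound of Huang and Ghosh (2018) to one observation at a time. By (A.1) and (A.3), both $F_m$ and $L_m$ are products over $k=0,\dots,n$ of independent factors, the $k$th depending only on $(Z_{k,j})_j$. The factors differ only at event times. So it suffices to fix an event time, drop the index $k$, and show that

$$R_m=\frac{E[(1-V)^w\{1-(1-Q_m)^\alpha\}]}{E[(1-V)^w\,\alpha Q_m]}\to1 .$$

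For every $\alpha>0$, the function $\{1-(1-z)^\alpha-\alpha z\}/(\alpha z^2)$ extends continuously to $[0,1]$. Let $K$ bound its absolute value. Since $Q_m=V\prod_{j=k+2}^mZ_j$ and $V\le1$,

$$|R_m-1|\le K\,\frac{E[(1-V)^wQ_m^2]}{E[(1-V)^wQ_m]}\le K\prod_{j=k+2}^m\frac{E[Z_j^2]}{E[Z_j]}=K\prod_{j=k+2}^m\Big(1+\frac{q_j}{p_j+1}\Big)^{-1}.$$

When $p_j\ge1$, we have $\{1+q_j/(p_j+1)\}^2\ge1+q_j/p_j=1/E[Z_j]$. By (2.2), $|R_m-1|$ is therefore at most a constant times $G(C_{k,m})^{1/2}$, which tends to $G(\{t_k\})^{1/2}=0$. The last assertion follows from (3.3), (2.2) and (C1). $\square$

**Verification of the Example.** For large $m$, passing from level $m-1$ to level $m$ multiplies the expected sum of squared cell probabilities by $(m+1)/(2m+1)$. This expectation thus tends to $0$, so $P$ has no atoms almost surely. Also, $\lim_mE[L_m]>0$ by (3.3), (2.2) and (C1).

For the remaining claim we use the square root argument of Kakutani (1948). At an event time and for large $j$, the factor $T_j=2Z_{k,j}$ of the martingale in Step 2 lies in $[0,2]$ and has mean $1$ and variance $1/(2j+1)$. Hence

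$$2-2E\big[\sqrt{T_j}\big]=E\Big[\frac{(T_j-1)^2}{(\sqrt{T_j}+1)^2}\Big]\ge\frac1{6(2j+1)},$$

and so $\prod_jE[\sqrt{T_j}]=0$. A nonnegative martingale converges almost surely (Williams, 1991, Chapter 11), and Fatou's lemma applied to its square root shows that the limit here is $0$. Thus $D_{k,m}\to0$ and $L_m\to0$ almost surely, and Step 3 gives $F_m\to0$ almost surely. $\square$
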